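\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm}
\usepackage{pxfonts}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\setlist{itemsep=1pt,parsep=0pt,topsep=4pt,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\must}{\boxright}
\newcommand{\may}{\Diamondright}
\newcommand{\anyto}{\mathrel{\circ\mkern-7mu\rightarrow}}
\newcommand{\klone}{KL$_1$}
\newcommand{\kltwo}{KL$_2$}
\newcommand{\klthree}{KL$_3$}
\newcommand{\calc}{KL$_3^{\vee}$}
\newcommand{\entails}{\models_{\mathrm{KL}_3}}
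\newcommand{\nentails}{\not\models_{\mathrm{KL}_3}}
\newcommand{\out}{\mathit{out}}
\newcommand{\aux}{\mathit{aux}}
\newcommand{\lit}{\mathit{lit}}
\newcommand{\var}{\mathit{var}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\nt}{\mathord{\sim}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\res}{\mathord{\upharpoonright}}
\newcommand{\rn}[1]{\textup{\textsc{#1}}}
\newcommand{\infr}[4]{\mbox{\rn{#1}}\;\dfrac{\;#2\;}{\;#3\;}\;#4}

\title{Non-Axiomatizability of KL$_3$ with Finite Traces\\
and a Complete Calculus for Infinite Traces\\ with Reusable Witnesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\klthree{} is the first-order logic of conditional imperatives and permissives
with which Evans, Sergot and Stephenson reconstruct Kant's theory of rules.
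Presa, D'Asaro and Badino recently axiomatized its propositional fragments for
finite rule sets and left the first-order problem open. We solve it for a
formulation of \klthree{} that allows negation, inequality tests and
conjunctions in heads, and that treats three semantic choices as parameters:
whether traces must be finite, whether existential witnesses must be fresh, and
whether inputs must be finite. With finite traces, entailment from finite rule
sets is not recursively enumerable, so no effective calculus is sound and
complete. With infinite traces and fresh witnesses it is $\Pi^1_2$-complete.
With infinite traces and reusable witnesses, we give a finitary calculus that is
sound and complete for arbitrary rule sets. The size of inputs affects none of
these results. With reusable witnesses the calculus is also sound for finite
traces, and it remains complete there for two classes of finite rule sets. One
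consists of frontier-guarded imperatives and arbitrary permissives, in the
language without negation or tests, where entailment is decidable.
\end{abstract}

\medskip
\noindent\textbf{Keywords:}\enspace Kant $\cdot$ Conditional imperatives
$\cdot$ Permissives $\cdot$ Existential rules $\cdot$ Completeness $\cdot$
Analytical hierarchy

% ---------------------------------------------------------------------------
\section{Introduction}
% ---------------------------------------------------------------------------

In the logics of Evans, Sergot and Stephenson~\cite{ESS20} (ESS), a rule tells
an agent which acts it must or may add to those it is performing. A set of rules
maps each input to a set of possible outcomes, and it entails a further rule if
adopting that rule does not change the map. The propositional systems \klone{}
and \kltwo{} prepare the ground for \klthree, which has predicates, variables and
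existential heads. It is \klthree{} that ESS offer as their formalization of
Kant's conception of a rule.

Can this entailment relation be captured by inference from rules to rules?
Presa, D'Asaro and Badino~\cite{PDB26} refuted ESS's completeness conjecture for
\klone. They identified the missing principle, \rn{may-trans-disj}, and obtained
calculi for \klone{} and \kltwo{} that are complete for finite rule sets. Their
argument is an induction on the finitely many acts not yet performed, and
existential heads destroy that measure. They leave the completeness of
\klthree{} open~\cite[\S8.2]{PDB26}, and we know of no later work on it.

The answer turns on choices that make no difference to finite propositional rule
sets. A trace, that is, a sequence of rule applications, may or may not be
required to stop. The witness of an existential head may or may not be required
to be new. Inputs may or may not be required to be finite. We determine which of
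the eight resulting relations are axiomatizable.
\begin{enumerate}
\item With finite traces, entailment from finite rule sets is $\Pi^0_1$-hard,
  whatever the policy on witnesses (Section~\ref{sec:finite}). Thus no effective
  repair of the kind found for \klone{} exists.
\item With infinite traces and fresh witnesses, it is $\Pi^1_2$-complete
  (Section~\ref{sec:fresh}). Both lower bounds hold for the fixed conclusion
  $\top\may c$.
\item With infinite traces and reusable witnesses, a finitary calculus \calc{} is
  sound and complete for all rule sets, finite or infinite
  (Sections~\ref{sec:calculus}--\ref{sec:completeness}). Compactness and model
  existence follow.
\item With finite traces and reusable witnesses, \calc{} is still sound. It is
  complete for finite rule sets whose imperatives do not relate witnesses to the
  variables of the body. In the absence of negation and tests, it is also
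  complete for finite rule sets whose imperatives are frontier-guarded
  (Section~\ref{sec:transfer}). In both cases the permissives may use variables
  without restriction.
\end{enumerate}

All theorems concern the definitions of Section~\ref{sec:prelim}. These lift the
semantics of \kltwo, as presented in~\cite{PDB26}, to quantified rules. They are
not a transcription of~\cite[\S5]{ESS20}, and we have not checked them against
that section clause by clause. The first result is insensitive to such details in
the sense of Remark~\ref{rem:robust}. Derivations in \calc{} may pass through
conjunctive heads and inequality tests even if their assumptions and conclusion
contain neither.

Several ingredients have precedents. The disjunctive rule, and the plan of
reducing entailment to a local condition and imperatives to permissives, come
from~\cite{PDB26}. Outcomes resemble the possible models of disjunctive
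programs~\cite{SI94}, and entailment is a form of uniform
equivalence~\cite{EFW07}. Our local condition uses the pairs familiar from the
logic of here-and-there~\cite{LPV01,LPV07,Turner03}. Lemma~\ref{lem:must} adapts
the completeness proof for coherent logic~\cite{CLR01,BC05}. The first result
applies Trakhtenbrot's theorem and parallels the undecidability of finite
implication for database dependencies~\cite{BV81}. The nearest analogue of the
second that we know is the $\Pi^1_1$-completeness of restricted chase
termination~\cite{CGLT25}. There the difficulty comes from fairness. Here it
comes from deciding which rule is to introduce which witness.

% ---------------------------------------------------------------------------
\section{Preliminaries}
\label{sec:prelim}
% ---------------------------------------------------------------------------

\subsection{Syntax}

There are countably infinite sets of variables, of constants, and of predicates
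of each arity $n\ge0$. The set of constants is $K$. A \emph{literal} $\ell$ is an
atom $a$ or a negated atom $\nt a$, and $\overline{\ell}$ is its complement.
Inputs and outcomes are sets of ground literals.

A \emph{conjunction} is a finite set of literals whose arguments are variables
and of \emph{tests} $x\neq y$. We identify $x\neq y$ with $y\neq x$. We write
$\lit(C)$ for the literals of $C$, $\var(C)$ for its variables, and $C\wedge D$
for $C\cup D$. A \emph{rule} $B\anyto H$ is an imperative $B\must H$ or a
permissive $B\may H$. Its \emph{body} $B$ is a conjunction, and its \emph{head}
$H$ is a finite set of conjunctions, written as a disjunction. The empty body is
$\top$ and the empty head is $\bot$. Every variable of $B$ must occur in
$\lit(B)$, and every variable of a disjunct $C\in H$ must occur in
$\lit(B\wedge C)$. The variables of $H$ that are not in $B$ are
\emph{existential}. For instance, $p(x)\must q(x,y)$ demands, for each $x$
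falling under $p$, that $q(x,y)$ be performed for some $y$.

\subsection{Operational semantics}

An \emph{assignment} $\theta$ maps variables to constants. It \emph{passes} the
test $x\neq y$ if $\theta(x)\neq\theta(y)$. For a set $X$ of ground literals,
$X\models C\theta$ means that $\lit(C\theta)\subseteq X$ and $\theta$ passes the
tests of $C$.

\begin{definition}[Satisfaction]
$X$ satisfies every permissive. It satisfies $B\must H$ if, whenever
$X\models B\theta$, there are $C\in H$ and an assignment $\theta'$ agreeing with
$\theta$ on $\var(B)$ such that $X\models C\theta'$. A \emph{model} of a rule set
$R$ is a set satisfying all its members.
\end{definition}

Given a rule $B\anyto H$, a disjunct $C\in H$, and an assignment $\theta$ that
passes the tests of $B\wedge C$, put $V=\lit(B\theta)$ and $W=\lit(C\theta)$. We
call $V\Rightarrow W$ an \emph{instance} of the rule. It carries a list of
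\emph{witnesses}, the values under $\theta$ of the existential variables of $C$.
Every witness occurs in $W$, and every other constant of $W$ occurs in $V$.

\begin{definition}[Traces and outcomes]
A \emph{trace} of $R$ from $A$ is a finite or infinite sequence
$A=X_0,X_1,\dots$ with $X_{n+1}=X_n\cup W_n$, where $V_n\Rightarrow W_n$ is an
instance of a rule of $R$ and $V_n\subseteq X_n$. Its \emph{result} is
$\bigcup_nX_n$. It is \emph{fresh} if the witnesses of each step $n$ are pairwise
distinct and do not occur in $X_n$. A \emph{reading} consists of three choices:
\begin{itemize}
\item \emph{finite traces}, or \emph{infinite traces} (where finite ones are
  admitted too);
\item \emph{fresh witnesses} (only fresh traces are admitted), or \emph{reusable
  witnesses} (no restriction);
\item \emph{finite inputs}, or \emph{arbitrary inputs}.
\end{itemize}
Under a given reading, $\out(R,A)$ is the set of models of $R$ that are results
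of admitted traces of $R$ from $A$.
\end{definition}

We fix a bijection between variables and constants and use it silently. A finite
set $T$ of ground literals can then be read as a conjunction, and a substitution
of variables for variables as an assignment. Let $T^{\neq}$ be $T$ together with
all tests between distinct variables of $T$. For a body $B$, we have
$T\models B\theta$ if and only if $B\theta\subseteq T^{\neq}$.

\subsection{Negation}

So far $a$ and $\nt a$ are unrelated. As in \kltwo, auxiliary rules connect them.
A set of ground literals is \emph{total} if it contains exactly one of $a,\nt a$
for every ground atom $a$ whose constants all occur in it. A \emph{world} of $R$
is a total model of $R$. A finite set is \emph{violating} for $R$ if no world of
$R$ includes it.

\begin{definition}[Auxiliary rules]
The set $\aux(R)$ consists of the imperatives that hold in every world of $R$ and
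have the form $B\must\bot$, or the form $B\must\ell$ with
$\var(\ell)\subseteq\var(B)$. We put $R_a=R\cup\aux(R)$.
\end{definition}

Thus $\aux(R)$ depends only on the imperatives of $R$, and it contains all
constraints $\ell\wedge\overline{\ell}\must\bot$.

For a set $Z$ of ground atoms, let $Z^*$ be $Z$ together with the negations of
all other ground atoms. If $R$ is negation-free and $Z\models R$, then $Z^*$ is a
world of $R$. For a set $\cP$ of predicates and $K_0\subseteq K$, let
$X\res(\cP,K_0)$ consist of the literals of $X$ built from $\cP$ and $K_0$.

\begin{lemma}[Auxiliary rules]\label{lem:aux}
\begin{enumerate}[label=(\alph*)]
\item The violating sets of $R$ determine $\aux(R)$, and no model of $\aux(R)$
  includes a violating set.
\item The intersection of one or more worlds of $R$ satisfies $\aux(R)$.
\item If $X\models\aux(R)$ and $\cP$ contains the predicates of $R$, then
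  $X\res(\cP,K_0)\models\aux(R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The constraint $B\must\bot$ is in $\aux(R)$ exactly when $\lit(B\theta)$ is
violating for all $\theta$ passing the tests of $B$. By totality, a rule
$B\must\ell$ with $\var(\ell)\subseteq\var(B)$ is in $\aux(R)$ exactly when
$B\wedge\overline{\ell}\must\bot$ is. Permutations of $K$ preserve worlds, so
$V^{\neq}\must\bot$ is in $\aux(R)$ for every violating $V$.

(b) A body true in the intersection is true in each of the worlds. The head is
therefore a literal, and the same instance of it belongs to each world.

(c) Constraints pass to subsets. Let $V\Rightarrow\{\ell\}$ be an instance of an
auxiliary rule with $V\subseteq X\res(\cP,K_0)$. Then $\ell\in X$, and its
constants lie in $K_0$. By (a), some world $M$ includes $V$, so $\ell\in M$. If
the predicate of $\ell$ were outside $\cP$, exchanging $\ell$ for
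$\overline{\ell}$ in $M$ would give a world that violates the auxiliary rule.
\end{proof}

\subsection{Entailment}

\begin{definition}[Entailment]
Under a given reading, put $\out_3(R,A)=\out(R_a,A)$. We write $R\entails r$ if
$\out_3(R,A)=\out_3(R\cup\{r\},A)$ for every admitted input $A$. The
\emph{entailment problem} is the set of pairs $(R,r)$ with $R$ finite and
$R\entails r$.
\end{definition}

If a reading has a sound and complete calculus with finite, effectively checkable
derivations, then its entailment problem is recursively enumerable. The main
result shows that exactly two readings have one.

\begin{theorem}[Classification]\label{thm:main}
For finite as well as arbitrary inputs:
\begin{enumerate}[label=(\alph*)]
\item With finite traces, and with fresh or reusable witnesses, the entailment
  problem is $\Pi^0_1$-hard.
\item With infinite traces and fresh witnesses, it is $\Pi^1_2$-complete.
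\item With infinite traces and reusable witnesses, it is $\Sigma^0_1$-complete.
  Moreover, for every rule set $R$, finite or infinite, $R\entails r$ holds if
  and only if $r$ is derivable from $R$ by the rules of Fig.~\ref{fig:rules}.
\end{enumerate}
\end{theorem}

Throughout, $c$ is a nullary atom and $r_0=\top\may c$. Since $r_0$ is a
permissive, it changes neither models nor auxiliary rules. Hence $R\entails r_0$
says that every outcome of $R_a\cup\{r_0\}$ can be reached from the same input
without using $r_0$.

% ---------------------------------------------------------------------------
\section{Non-Axiomatizability with Finite Traces}
\label{sec:finite}
% ---------------------------------------------------------------------------

\begin{example}\label{ex:regress}
For a binary predicate $<$, let $R_1$ consist of
\[
c\must x<y,\qquad x<y\must y<z,\qquad x<y\wedge y<z\must x<z,\qquad
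x<x\must\bot
\]
and the permissive $x<y\may c$. A model of $R_1$ that contains $c$ contains
infinitely many $<$-atoms. If a finite trace reaches it, some $<$-atom was in the
input, and the permissive allowed $c$ from the start. So $R_1\entails r_0$ with
finite traces.
\end{example}

We generalize the example by the standard coding of first-order sentences as
coherent implications (see~\cite{DN15}). Let $\varphi$ be a relational sentence
without equality, in negation normal form and without vacuous quantifiers. For a
subformula $\psi$ with free variables $\bar x$, let $[\psi]$ be $\psi$ itself if
$\psi$ is atomic, and $P_\psi(\bar x)$ with a new predicate $P_\psi$ otherwise.
Let $\cS$ consist of the predicates of $\varphi$, the $P_\psi$, and a new unary
predicate $\dom$. An \emph{$\cS$-atom} is an atom with predicate in $\cS$. Let
$I_\varphi$ consist of the following imperatives, for all subformulas of the
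displayed forms, all $P\in\cS$ and all $i$:
\begin{gather*}
[\psi\wedge\chi]\must[\psi],\qquad [\psi\wedge\chi]\must[\chi],\qquad
[\psi\vee\chi]\must[\psi]\vee[\chi],\qquad [\exists y\,\psi]\must[\psi],\\
[\forall y\,\psi]\wedge\dom(y)\must[\psi],\qquad [\varphi]\must\dom(y),\qquad
P(x_1,\dots,x_n)\must\dom(x_i).
\end{gather*}
A \emph{clash} is a pair $[\neg\alpha]\theta,\alpha\theta$, where $\neg\alpha$ is
a subformula of $\varphi$.

\begin{lemma}[Coding]\label{lem:coding}
\begin{enumerate}[label=(\alph*)]
\item If a model $X$ of $I_\varphi$ contains $[\varphi]$ and no clash, then its
  atoms define a model of $\varphi$ with domain $\{k\mid\dom(k)\in X\}$.
\item Let $\fM$ be a model of $\varphi$ with domain $K_0\subseteq K$. Interpret
  $P_\psi$ by $\psi$ and $\dom$ by $K_0$, and let $N(\fM)$ be the set of true
  $\cS$-atoms over $K_0$. Then $N(\fM)$ satisfies $I_\varphi$, contains
  $[\varphi]$, and has no clash.
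\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the last two schemes make the domain non-empty and put the constants of
all $\cS$-atoms of $X$ into it. Induction on $\psi$ then shows that
$[\psi]\theta\in X$ implies the truth of $\psi\theta$. The case of a negated atom
uses the absence of clashes, and each other compound case uses the corresponding
scheme. Part (b) holds by inspection of the schemes.
\end{proof}

Take a new unary predicate $u$. Let $R_\varphi$ consist of $I_\varphi$, the
constraints $[\neg\alpha]\wedge\alpha\must\bot$, and the rules
\[
c\must[\varphi],\qquad \dom(x)\may c,\qquad
c\wedge u(x_1)\wedge\dots\wedge u(x_n)\may P(x_1,\dots,x_n)\quad(P\in\cS).
\]

\begin{proposition}\label{prop:finite}
Under each reading with finite traces, $R_\varphi\entails r_0$ if and only if
$\varphi$ has no finite model.
\end{proposition}

\begin{proof}
Suppose that $\varphi$ has no finite model, and consider a finite trace from $A$
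to an outcome $X$ that uses $r_0$. Then $c\in X$, so by Lemma~\ref{lem:coding}(a),
$X$ contains infinitely many atoms $\dom(k)$. As $X\setminus A$ is finite, one of
them is in $A$. Every use of $r_0$ can therefore be replaced by a use of
$\dom(x)\may c$.

Conversely, let $\fM$ be a model of $\varphi$ with finite domain
$K_0\subseteq K$, and let $\cP$ be the set of predicates of $R_\varphi$. Put
\[
U=\{u(k)\mid k\in K_0\},\qquad N=N(\fM)\cup\{c\},\qquad
X=(U\cup N)^*\res(\cP,K_0),\qquad A=X\setminus N .
\]
The set $U\cup N$ satisfies $R_\varphi$, which is negation-free. By
Lemma~\ref{lem:aux}(b,c), the finite set $X$ satisfies $(R_\varphi)_a$. It is
reached from $A$ by applying $r_0$ and then the permissives with heads
$P(x_1,\dots,x_n)$. These steps have no witnesses.

Without $r_0$, no step adds a member of $N$ to $A$. Indeed, every body in
$R_\varphi$ contains $c$ or an $\cS$-atom, so no rule of $R_\varphi$ applies to
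$A$. For the same reason $U^*$ is a world. Since $A\subseteq U^*$, an auxiliary
rule can add only a member of $U^*$, and $U^*\cap N=\emptyset$. Hence
$X\notin\out_3(R_\varphi,A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Trakhtenbrot's theorem~\cite{Trakh50}, finite satisfiability of first-order
sentences is $\Sigma^0_1$-complete. Replacing functions by their graphs and
equality by a congruence, we may assume that the sentences have the form required
above. Proposition~\ref{prop:finite} reduces the complement of this problem to
entailment.
\end{proof}

\begin{remark}[Robustness]\label{rem:robust}
The rules of $R_\varphi$ contain no negation, no tests, and no conjunctions in
heads. The proof constructs or alters only steps without witnesses, so it is
independent of how witnesses are selected at a given stage. It also goes through
if $\aux(R)$ is replaced by any subset that depends only on the imperatives of
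$R$, the empty set included, or if worlds are required to decide all ground atoms
over $K$.
\end{remark}

% ---------------------------------------------------------------------------
\section{Non-Axiomatizability with Fresh Witnesses}
\label{sec:fresh}
% ---------------------------------------------------------------------------

In this section traces may be infinite and witnesses are fresh. Each constant can
now serve as a witness only once, so rules compete for constants. We arrange that
$r_0$ is dispensable just when one constant can be spared. Along an infinite
descending chain this can be achieved by shifting every constant to a
neighbouring task. Similar uses of infinite paths occur in the study of infinite
matchings~\cite{AMS92}.

\subsection{Two preparatory lemmas}

Call a set $F$ of instances \emph{admissible for} $A$ if no constant occurs twice
among the witnesses of its members and no such witness occurs in $A$. Let $F(A)$
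be the least superset of $A$ that includes $W$ whenever it includes $V$, for all
$V\Rightarrow W$ in $F$.

\begin{lemma}[Reordering]\label{lem:order}
$X$ is the result of a fresh trace of $R$ from $A$ if and only if $X=F(A)$ for
some set $F$ of instances of $R$ that is admissible for $A$.
\end{lemma}

\begin{proof}
Given a fresh trace, take the instances it uses. A witness occurs in all stages
after its own step, so this set is admissible. Conversely, enumerate $F$ with
each member listed infinitely often, and apply each member once, at its first turn
at which its body is present. The result is $F(A)$. A constant not in $A$ makes
its first appearance as a witness. By admissibility, the witnesses of a member
cannot have appeared before that member is applied.
\end{proof}

\begin{lemma}[Descending chains]\label{lem:chains}
There are a $\Pi^1_2$-complete set $L\subseteq\mathbb{N}$ and a computable
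sequence of relational, equality-free sentences $\varphi_e$ with a binary
predicate $\prec$ such that:
\begin{enumerate}[label=(\alph*)]
\item if $e\in L$, every model of $\varphi_e$ has an infinite sequence
  $a_0\succ a_1\succ\cdots$, possibly with repetitions;
\item if $e\notin L$, then $\varphi_e$ has a countable model in which $\prec$ is
  well-founded and, for each $b$, there is at most one $a$ with $b\prec a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L$ be $\Pi^1_2$-complete. By the normal form theorem for the analytical
hierarchy~\cite[Ch.~16]{Rogers67}, there is a recursive relation $\Theta$ with
\[
e\in L\iff\forall Z\subseteq\mathbb{N}\ \exists f\in\mathbb{N}^{\mathbb{N}}\
\forall n\ \Theta(e,Z\res n,f\res n).
\]
Let $T_{e,Z}$ be the tree of finite sequences $s$ such that
$\Theta(e,Z\res n,s\res n)$ for all $n\le|s|$. It is first-order definable in
arithmetic with a predicate for $Z$, effectively in $e$. Let $\varphi_e$ conjoin
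the axioms of Robinson arithmetic with the following definition: $y\prec x$ if
and only if either $y=m+m$ and $x=Sm+Sm$ for some $m$, or $x=2s+1$ and $y=2s'+1$
where $s'$ codes a child in $T_{e,Z}$ of the node coded by $s$. Eliminate
functions and equality as before.

A nonstandard element of a model has a nonstandard predecessor, so the first
clause gives a descending sequence in every nonstandard model. In the standard
model with predicate $Z$, each element has at most one element above it, and
$\prec$ is well-founded exactly when $T_{e,Z}$ has no infinite branch. Both
claims follow.
\end{proof}

\subsection{The reduction}

Fix $e$, put $\varphi=\varphi_e$ in the form required in
Section~\ref{sec:finite}, and let $J=I_\varphi\cup\{\top\must[\varphi]\}$. Take
new predicates $t$ and $p$, and let $\cP=\cS\cup\{c,t,p\}$. The finite rule set
$Q$, computable from $e$, consists of $J$ and the following rules:
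\begin{gather}
\top\may\dom(x),\qquad
 \dom(x_1)\wedge\dots\wedge\dom(x_n)\may P(x_1,\dots,x_n)\quad(P\in\cS),
 \label{r:gen}\\
c\wedge y\prec x\must t(x,y,z),\label{r:need}\\
c\wedge y\prec x\may t(x,y,z)\wedge p(y),\label{r:down}\\
y\prec x\may t(x,y,z)\vee\bigl(t(x,y,z)\wedge p(x)\bigr),\label{r:up}\\
t(x,y,z)\may c,\qquad [\neg\alpha]\wedge\alpha\may c,\qquad
 \nt P(x_1,\dots,x_n)\may c\quad(P\in\cP).\label{r:c}
\end{gather}
Here $\neg\alpha$ ranges over the negated subformulas of $\varphi$. We call
ground $t$-atoms \emph{tokens}. A token on an edge can be created together with
the mark $p$ on the lower end, which requires $c$. It can also be created with
the mark on the upper end, or with no mark, and neither of these requires $c$.

We first check that auxiliary rules do not interfere. Call a set \emph{plain} if
it contains no complementary literals and no negated atom with predicate in
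$\cP$. Let $V_\cS$ denote the set of $\cS$-atoms in $V$.

\begin{lemma}\label{lem:plain}
Let $V\Rightarrow\{\ell\}$ be an instance of a rule of $\aux(Q)$, with $V$ plain
and $\ell\notin V$. Then $\ell$ is an $\cS$-atom, and $V_\cS\Rightarrow\{\ell\}$
is also an instance of a rule of $\aux(Q)$.
\end{lemma}

\begin{proof}
The literal $\ell$ lies in every world that includes $V$. Extend $V$ to a total
set $M$ containing all ground atoms with predicate in $\cP$. The imperatives of
$Q$ are $J$ and~\eqref{r:need}, and none has an empty head. So $M$ is a world,
and $\ell\in M$. Suppose that $\ell$ is not an $\cS$-atom. Exchanging it for
$\overline{\ell}$ does not affect $J$ and leaves~\eqref{r:need} with infinitely
many witnesses for each edge. This gives a world that includes $V$ and omits
$\ell$, a contradiction.

Now let $N\supseteq V_\cS$ be any model of $J$ consisting of $\cS$-atoms.
Replacing the literals of $M$ with predicate in $\cS$ by those of $N^*$ gives a
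world that includes $V$. Hence $\ell\in N$. This applies to the $\cS$-atoms of
any world that includes $V_\cS$, so every such world contains $\ell$. If a
constant $k$ does not occur in $V_\cS$, it also applies to the set of all
$\cS$-atoms over $K\setminus\{k\}$, so $k$ does not occur in $\ell$. Since
permutations preserve worlds, $V_\cS^{\neq}\must\ell$ belongs to $\aux(Q)$.
\end{proof}

\begin{proposition}\label{prop:yes}
If $e\in L$, then $Q\entails r_0$ with arbitrary inputs.
\end{proposition}

\begin{proof}
Let $X$ be an outcome of $Q_a\cup\{r_0\}$ from $A$, and let $F$ be the set of
instances used in a fresh trace to it. We may assume that $r_0$ is used, so
$c\in X$. By Lemma~\ref{lem:order} it suffices to eliminate $r_0$ from $F$ while
preserving admissibility and $F(A)$.

If $A$ contains a token, or a negated atom with predicate in $\cP$, replace $r_0$
by an instance of~\eqref{r:c} with body in $A$. Assume that it contains neither.
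The set $X$ has no complementary literals, so induction and
Lemma~\ref{lem:plain} show that all stages of the trace are plain. Discard the
auxiliary instances $V\Rightarrow\{\ell\}$ with $\ell\in V$, and replace the
others by $V_\cS\Rightarrow\{\ell\}$. This does not change $F(A)$. Now every
member of $F$ that produces an $\cS$-atom involves only $\cS$-atoms. These
members therefore generate $X_\cS$ from $A$ on their own, and we leave them
unchanged from here on.

If $X_\cS$ contains a clash, we can again replace $r_0$ by an instance
of~\eqref{r:c}. Otherwise Lemmas~\ref{lem:coding}(a) and~\ref{lem:chains}(a) give
a descending sequence in $X_\cS$. Thus there is either an infinite path
$a_0\succ a_1\succ\cdots$ of distinct constants, or a cycle
$a_0\succ\dots\succ a_n=a_0$ with $n\ge1$ and $a_0,\dots,a_{n-1}$ distinct.

We arrange for $F$ to contain an instance of~\eqref{r:up}. First replace each
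instance of~\eqref{r:need} by the instance of~\eqref{r:up} that produces the same
token and no mark. If there is still no instance of~\eqref{r:up}, then all tokens
of $X$ are produced by~\eqref{r:down}. Since $c\in X$ and $X$
satisfies~\eqref{r:need}, we can choose a token $\tau_i=t(a_i,a_{i+1},k_i)\in X$
on each edge of the path or cycle. Its instance produces
$\{\tau_i,p(a_{i+1})\}$. Replace it by the instance of~\eqref{r:up} that produces
\[
\{\tau_0\}\quad\text{if $i=0$ and we have an infinite path,}\qquad
\{\tau_i,p(a_i)\}\quad\text{otherwise.}
\]
In both cases the new instances together produce the same atoms as the old ones,
with the same witnesses.

Finally, choose a token $\tau$ produced by an instance of~\eqref{r:up}, and
replace $r_0$ by $\{\tau\}\Rightarrow\{c\}$. The resulting set $F'$ is
admissible, and $F'(A)\subseteq X$. Conversely, $F'(A)$ includes $X_\cS$. It
therefore includes everything produced by the instances of~\eqref{r:up} in $F'$,
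and hence contains $c$. It thus contains the products of all instances removed in
the last two paragraphs. So it is closed under $F$, and $X\subseteq F'(A)$.
\end{proof}

\begin{proposition}\label{prop:no}
If $e\notin L$, then $\out_3(Q,\emptyset)\neq\out_3(Q\cup\{r_0\},\emptyset)$.
\end{proposition}

\begin{proof}
Take $\fM$ as in Lemma~\ref{lem:chains}(b), with a domain whose complement in $K$
is infinite. For the pairs $b\prec a$, choose distinct constants $k_{ab}$ outside
the domain. Put
\[
X=N(\fM)\cup\{c\}\cup\{\,t(a,b,k_{ab}),\ p(b)\mid b\prec a\,\}.
\]
Then $X\models Q$. It is the intersection of two worlds, namely $X^*$ and the set
of all ground atoms, so $X\models Q_a$. It is generated from $\emptyset$ by an
admissible set of instances of~\eqref{r:gen}, $r_0$ and~\eqref{r:down}. Hence
$X\in\out_3(Q\cup\{r_0\},\emptyset)$.

Suppose that $X$ is the result of a fresh trace of $Q_a$ from $\emptyset$. All
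stages are plain, so auxiliary rules add only $\cS$-atoms. By freshness, each
token is produced by exactly one step of \eqref{r:need}--\eqref{r:up}. We show by
well-founded induction on $b$ that, for $b\prec a$, the step producing
$t(a,b,k_{ab})$ uses~\eqref{r:down}. Some step adds $p(b)$. If it
used~\eqref{r:up}, it would produce a token $t(b,b',k_{bb'})$ with $b'\prec b$,
contrary to the induction hypothesis. So it uses~\eqref{r:down}. Its token is
$t(a,b,k_{ab})$, because $a$ is the only element above $b$.

Every token is thus added after $c$. But $X$ has no clashes and no negated atoms,
so $c$ can only be added after a token. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Propositions~\ref{prop:yes} and~\ref{prop:no} give $\Pi^1_2$-hardness for both
kinds of input. The worlds of $R$ are the countable, possibly empty, classical
models of its imperatives. By G\"odel's completeness theorem, $\aux(R)$ is
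recursively enumerable, uniformly in finite $R$. The statement
$X\in\out_3(R,A)$ is therefore $\Sigma^1_1$: it asserts the existence of a trace
with arithmetical properties. Entailment asserts the equivalence of two such
statements for all $A$ and $X$, and so is $\Pi^1_2$.
\end{proof}

% ---------------------------------------------------------------------------
\section{The First-Order Disjunctive Calculus}
\label{sec:calculus}
% ---------------------------------------------------------------------------

The calculus \calc{} is given in Fig.~\ref{fig:rules}. We write $R\vdash r$ if
$r$ has a finite derivation from members of $R$. In the figure, $B,C,D$ are
conjunctions, $H$ is a head, $\sigma$ substitutes variables for variables, and
$n\ge0$. All premises and conclusions must be well-formed rules.

\begin{figure}[t]
\hrule\vspace{8pt}
\centering\small
$\infr{may-id}{-}{B\may C}{\lit(C)\subseteq B}\qquad
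 \infr{may-sub}{B\may H}{B'\may H\sigma}{B\sigma\subseteq B'}$\\[9pt]
$\infr{may-union}{B\may C_1\quad\dots\quad B\may C_n}{B\may C_1\vee\dots\vee C_n}{}\qquad
 \infr{may-so}{B\may H}{B\may C}{C\in H}$\\[9pt]
$\infr{may-must}{B\must H}{B\may H}{}\qquad
 \infr{may-and}{B\may C\quad B\wedge C\may D}{B\may C\wedge D}{}$\\[9pt]
$\infr{may-trans-disj}{B\may D_1\vee\dots\vee D_n\quad
 (B\wedge D_i\may C)_{i\le n}\quad B\wedge C\must D_1\vee\dots\vee D_n}{B\may C}{}$\\[12pt]
$\infr{must-intro}{B\may H}{B\must H}{\text{(i)}}\qquad
 \infr{must-sub}{B\must H}{B'\must H\sigma}{\text{(ii)}}$\\[9pt]
$\infr{must-trans}{B\must D_1\vee\dots\vee D_n\quad
 (B\wedge D_i\must H)_{i\le n}}{B\must H}{\text{(iii)}}$\\[12pt]
$\infr{must-cases}{B\wedge x\neq y\must H\quad (B\must H)[y:=x]}{B\must H}
 {x,y\in\var(B)\text{ distinct}}$\\[9pt]
$\infr{may-cases}{B\may C\wedge x\neq y\quad (B\may C)[y:=x]}{B\may C}
 {x,y\in\var(B\wedge C)\text{ distinct}}$\\[9pt]
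$\infr{$\neq$-left}{-}{B\wedge x\neq x\must\bot}{}\qquad
 \infr{$\nt$-left}{-}{\ell\wedge\overline{\ell}\must\bot}{}$\\[9pt]
$\infr{$\nt$-right}{B\wedge\ell\must\bot}{B\must\overline{\ell}}
 {\var(\ell)\subseteq\var(B)}$\\[9pt]
\begin{minipage}{0.92\textwidth}
(i) $C\sigma\subseteq B$ for some $C\in H$ and some $\sigma$ that fixes each
variable of $B$.\\
(ii) $B\sigma\subseteq B'$, and $\sigma$ maps $\var(H)\setminus\var(B)$
injectively to variables outside $B'$.\\
(iii) For each $i$, no variable in $\var(D_i)\setminus\var(B)$ occurs in $H$.
\end{minipage}
\caption{Inference rules of \calc}
\label{fig:rules}
\vspace{4pt}\hrule
\end{figure}

Most of the rules adapt those of ESS, and \rn{may-trans-disj} adapts the rule
of~\cite[\S4]{PDB26}. With $n=0$, the two transitivity rules become ESS's
\rn{quod-libet} and \rn{may-falsum}.

The difference from the propositional argument lies in the intermediaries $D_i$.
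In~\cite{PDB26} they are the acts available in one step. Here each describes an
entire finite trace from $B$ to $C$, with existential variables for the objects
met along the way. The rule \rn{may-and} derives the permission to carry out such
a trace. The imperative premise of \rn{may-trans-disj} then says that whoever
performs $B$ and $C$ must perform one of these traces. Compactness will show that
finitely many traces suffice.

% ---------------------------------------------------------------------------
\section{Soundness}
\label{sec:soundness}
% ---------------------------------------------------------------------------

In this section and the next, unless stated otherwise, traces may be infinite,
witnesses are reusable, and rule sets may be infinite.

\subsection{A characterization of entailment by pairs}

\begin{definition}[Pairs]
A set $Y\subseteq X$ is \emph{$R$-closed in} $X$ if, for every instance
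$V\Rightarrow W$ of a rule of $R$, the inclusions $V\subseteq Y$ and
$W\subseteq X$ imply $W\subseteq Y$. If in addition $X\models R$, then $(Y,X)$ is
an \emph{$R$-pair}. We write $R\Vdash r$ if every $R$-pair is an $\{r\}$-pair.
For $A\subseteq X$, let $\cl_R(A,X)$ be the least $R$-closed subset of $X$ that
includes $A$.
\end{definition}

If $X\models R$ then $(X,X)$ is an $R$-pair. So $R\Vdash r$ implies that all
models of $R$ satisfy $r$.

\begin{lemma}[Closure]\label{lem:closure}
Let $X\models R$ and $A\subseteq X$.
\begin{enumerate}[label=(\alph*)]
\item Every $R$-closed subset of $X$ is a model of $R$.
\item $\cl_R(A,X)\in\out(R,A)$.
\item A trace of $R$ from $A$ that stays inside $X$ stays inside $\cl_R(A,X)$.
\end{enumerate}
Consequently, $X\in\out(R,A)$ if and only if $\cl_R(A,X)=X$.
\end{lemma}

\begin{proof}
(a) If the body of an imperative holds in a closed set $Y$, then an instance of
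one of its disjuncts holds in $X$, and closure puts that instance in $Y$.

(b) Enumerate the instances $V\Rightarrow W$ with $W\subseteq X$, each infinitely
often, and apply each at its turn if $V$ is present. The result is $\cl_R(A,X)$,
which is a model by (a).

(c) Use induction along the trace.
\end{proof}

\begin{proposition}[Characterization]\label{prop:local}
The following are equivalent: \textup{(i)}~$R\entails r$ with finite inputs;
\textup{(ii)}~$R\entails r$ with arbitrary inputs; \textup{(iii)}~$R_a\Vdash r$.
\end{proposition}

\begin{proof}
Assume (iii). Worlds of $R$ are models of $R_a$ and hence satisfy $r$. So $R$ and
$R\cup\{r\}$ have the same worlds, and
\begin{equation}\label{eq:dec}
(R\cup\{r\})_a=R_a\cup\{r\}.
\end{equation}
The sets $R_a$ and $R_a\cup\{r\}$ have the same pairs, hence the same models and
closures. By Lemma~\ref{lem:closure} they have the same outcomes. This
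proves~(ii), which implies~(i).

Assume (i). By Lemmas~\ref{lem:aux}(a) and~\ref{lem:closure}(b), a finite set $V$
is violating for $R$ exactly when $\out_3(R,V)=\emptyset$. The same holds for
$R\cup\{r\}$. The two rule sets therefore have the same violating sets,
and~\eqref{eq:dec} holds again.

Let $r$ be $B\anyto H$. We first show that every model $X$ of $R_a$ satisfies
$r$. Suppose that $r$ is an imperative and $X\models B\theta$. The set
$\cl_{R_a}(\lit(B\theta),X)$ is an outcome of $R_a$ from a finite input, so by (i)
it satisfies $r$. It thus contains the required instance of a disjunct, and so
does $X$.

Now let $(Y,X)$ be an $R_a$-pair, and let $V\Rightarrow W$ be an instance of $r$
with $V\subseteq Y$ and $W\subseteq X$. The set $T=\cl_{R_a}(V\cup W,X)$ belongs
to $\out(R_a,V\cup W)$ and satisfies $r$. Prefixing the step $V\Rightarrow W$ to
its trace gives $T\in\out(R_a\cup\{r\},V)=\out(R_a,V)$. By
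Lemma~\ref{lem:closure}(c), $W\subseteq T\subseteq\cl_{R_a}(V,X)\subseteq Y$.
\end{proof}

\subsection{Soundness of the calculus}

\begin{theorem}[Soundness]\label{thm:sound}
If $R\vdash r$, then $R_a\Vdash r$. Moreover $R\entails r$ under all four
readings with reusable witnesses.
\end{theorem}

\begin{proof}
We argue by induction on derivations. Members of $R$ need no argument. For an
$R_a$-pair $(Y,X)$ and a derived rule $B\anyto H$, we must establish
\begin{equation}\tag{Perm}
Y\models B\theta\text{ and }X\models C\theta\text{ imply }Y\models C\theta,
\qquad\text{for all $C\in H$ and all $\theta$.}
\end{equation}
For an imperative we must also show that $X$ satisfies it.

Condition (Perm) treats each disjunct separately and all variables as universal.
It is therefore preserved by both substitution rules, \rn{may-union},
\rn{may-so}, \rn{may-must} and \rn{must-intro}. It holds for \rn{may-id} because
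tests do not depend on $X$ or $Y$. For \rn{may-and}, apply the two premises in
turn. For the two rules of cases, use the first premise if
$\theta(x)\neq\theta(y)$ and the second otherwise.

For the transitivity rules, let $Y\models B\theta$ and $X\models C\theta$, where
$C$ is a disjunct of the conclusion. There are $i$ and $\theta'$, agreeing with
$\theta$ on $\var(B\wedge C)$, such that $X\models D_i\theta'$. For
\rn{may-trans-disj} this follows from the last premise. For \rn{must-trans} it
follows from the first premise and side condition~(iii). In both cases (Perm) for
the first premise gives $Y\models D_i\theta'$. Then (Perm) for the premise with
body $B\wedge D_i$ gives $Y\models C\theta'$, that is, $Y\models C\theta$.

As to satisfaction in $X$, side condition~(i) supplies the witnesses for
\rn{must-intro}. For \rn{must-sub}, side condition~(ii) lets us assign to
$\sigma(y)$ the witness that the premise provides for $y$. For \rn{must-trans},
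apply the first premise and then the appropriate one of the others. For
\rn{must-cases}, distinguish cases as before. The body of \rn{$\neq$-left} never
holds.

Finally, the conclusion of \rn{$\nt$-left} belongs to $\aux(R)$. If
$R_a\Vdash B\wedge\ell\must\bot$, this constraint holds in all worlds of $R$. By
totality the conclusion of \rn{$\nt$-right} then belongs to $\aux(R)$ as well.

This proves $R_a\Vdash r$, and Proposition~\ref{prop:local} gives entailment with
infinite traces. An outcome $X$ from $A$ has a finite trace exactly when
$X\setminus A$ is finite. Equality of outcome sets therefore passes to the
readings with finite traces.
\end{proof}

% ---------------------------------------------------------------------------
\section{Completeness}
\label{sec:completeness}
% ---------------------------------------------------------------------------

\begin{lemma}[Deciding equalities]\label{lem:eq}
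Let $T$ be a finite set of literals with $T^{\neq}\subseteq B$, and suppose that
$R\nvdash B\must H$. There is a substitution $\sigma$, mapping $\var(B)$ into
itself and fixing each variable that is in $T$ or outside $B$, such that
$T'=\lit(B\sigma)$ satisfies $B\sigma\subseteq(T')^{\neq}$ and
$R\nvdash(T')^{\neq}\must H\sigma$.
\end{lemma}

\begin{proof}
Suppose that two distinct variables $x,y$ of the body have no test between them.
One of them, say $y$, is not in $T$. Some premise of \rn{must-cases} for $x,y$ is
underivable. Pass to that premise and repeat. Each step removes a variable, or
keeps the variables and reduces the number of untested pairs, so the process
stops. Let $\sigma$ be the composite of the substitutions made. The final body
contains no test $x\neq x$, since otherwise \rn{$\neq$-left} and \rn{must-trans}
with $n=0$ would derive the final rule. That body is therefore $(T')^{\neq}$, and
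it includes $B\sigma$.
\end{proof}

\begin{lemma}[Imperatives]\label{lem:must}
\begin{enumerate}[label=(\alph*)]
\item If $R\vdash B\may H$ and every model of $R$ satisfies $B\must H$, then
  $R\vdash B\must H$.
\item If every world of $R$ satisfies $B\must\bot$, then $R\vdash B\must\bot$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $R\vdash B\may H$ and $R\nvdash B\must H$. We construct a model
of $R$ that violates $B\must H$. Lemma~\ref{lem:eq} with $T=\emptyset$ gives
$\sigma_0$ and $T_0=\lit(B\sigma_0)$ such that $R\nvdash T_0^{\neq}\must H_0$,
where $H_0=H\sigma_0$. Let $E=\var(H)\setminus\var(B)$, so that
$\var(H_0)\subseteq\var(T_0)\cup E$. Call a finite set $T\supseteq T_0$ of
literals \emph{open} if it has no variable in $E$ and
$R\nvdash T^{\neq}\must H_0$. The set $T_0$ is open.

Let $T$ be open, let $B'\must G$ belong to $R$, and suppose that
$T\models B'\sigma$. We find an open extension of $T$ that meets this demand.
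Redefine $\sigma$ on the existential variables of $G$ so that it sends them
injectively outside $\var(T)\cup E$. By \rn{must-sub},
$R\vdash T^{\neq}\must G\sigma$. The new variables do not occur in $H_0$, so
\rn{must-trans} shows that
\[
R\nvdash T^{\neq}\wedge C\sigma\must H_0\qquad\text{for some }C\in G .
\]
Lemma~\ref{lem:eq} gives a substitution $\tau$ that fixes each variable in
$\var(T)\cup E$, and hence leaves $H_0$ unchanged. The set
$T'=T\cup\lit(C\sigma\tau)$ is open, and $T'\models C\sigma\tau$. Moreover
$\sigma\tau$ agrees with $\sigma$ on $\var(B')$, as required.

There are countably many demands, each consisting of an imperative and values for
the variables of its body. List each infinitely often, and meet it at its turn if
its body holds. This produces a chain $T_0\subseteq T_1\subseteq\cdots$ of open
sets. Its union $X$ is a model of $R$, and $X\models B\sigma_0$.

Suppose that $X$ satisfies $B\must H$. Then $X\models C\rho$ for some $C\in H_0$
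and some $\rho$ that moves only variables in $E$. For large $m$ we have
$C\rho\subseteq T_m^{\neq}$, and $\rho$ fixes each variable of $T_m$. From
$B\may H$ we derive $T_m^{\neq}\may H_0$ by \rn{may-sub}, and then
$T_m^{\neq}\must H_0$ by \rn{must-intro}. This contradicts the openness of $T_m$.

(b) Suppose that $R\nvdash B\must\bot$, and run the same construction with
$H=\bot$. An open set has no complementary literals, by \rn{$\nt$-left} and
\rn{must-sub}. If $T$ is open and $a$ is an atom over $\var(T)$, then
$T\cup\{a\}$ or $T\cup\{\nt a\}$ is open. Otherwise \rn{$\nt$-right} would give
$T^{\neq}\must\nt a$, and \rn{must-trans} would give $T^{\neq}\must\bot$.
Interleaving these decisions with the other demands makes $X$ a world in which
$B\sigma_0$ holds.
\end{proof}

\begin{lemma}[Permissives]\label{lem:may}
If $C$ is a conjunction and $R\Vdash B\may C$, then $R\vdash B\may C$.
\end{lemma}

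\begin{proof}
Condition (Perm) passes from the conclusion of \rn{may-cases} to both premises.
By the termination argument of Lemma~\ref{lem:eq}, we may therefore assume that
$B\wedge C$ contains a test between any two of its distinct variables. Put
\[
\mathcal{D}=\{\,T^{\neq}\mid T\text{ finite},\ \lit(B\wedge C)\subseteq T,\
R\vdash B\may T^{\neq}\,\}.
\]

\emph{Claim.} If $X\models R$ and $X\models(B\wedge C)\theta$, then
$X\models D\theta'$ for some $D\in\mathcal{D}$ and some $\theta'$ agreeing with
$\theta$ on $\var(B\wedge C)$.

The tests make $\theta$ injective on $\var(B\wedge C)$. After permuting the
constants, we may assume that it is the identity. Put $T_0=\lit(B)$. Since
$(\cl_R(T_0,X),X)$ is an $R$-pair, $\cl_R(T_0,X)$ includes $\lit(C)$. By
Lemma~\ref{lem:closure}(b), there is a finite trace $T_0,\dots,T_m$ inside $X$
with $\lit(C)\subseteq T_m$.

We show by induction that $R\vdash B\may T_j^{\neq}$. For $j=0$, use \rn{may-id}.
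Let the step from $T_j$ use a rule $B'\anyto G$, a disjunct $C'\in G$ and an
assignment $\sigma$, so that $B'\sigma\subseteq T_j^{\neq}$. By \rn{may-must} if
needed, \rn{may-so} and \rn{may-sub}, we derive
$B\wedge T_j^{\neq}\may C'\sigma$. With the induction hypothesis, \rn{may-and}
gives $B\may D'$ for $D'=T_j^{\neq}\wedge C'\sigma$. The conjunction $D'$ is
included in $T_{j+1}^{\neq}$ and has the same literals. So \rn{may-id} gives
$B\wedge D'\may T_{j+1}^{\neq}$, and \rn{may-and} gives $B\may T_{j+1}^{\neq}$.
Thus $T_m^{\neq}\in\mathcal{D}$, and it holds in $X$ under the identity
assignment. This proves the claim.

Now regard $P$ and $\nt P$ as unrelated relation symbols. Sets of ground literals
become the first-order structures with domain $K$, and imperatives become
first-order sentences. Consider the imperatives of $R$, the axioms saying that
the domain is infinite, the formula $B\wedge C$, and the formulas
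$\neg\exists\bar y\,D$ for $D\in\mathcal{D}$, where $\bar y$ lists
$\var(D)\setminus\var(B\wedge C)$. By the claim, no countable structure satisfies
all of them under one assignment. The L\"owenheim--Skolem and compactness
theorems give $D_1,\dots,D_n\in\mathcal{D}$, with $n\ge0$, such that every model
of $R$ satisfies
\begin{equation}\label{eq:cover}
B\wedge C\must D_1\vee\dots\vee D_n .
\end{equation}

By \rn{may-union}, $R\vdash B\may D_1\vee\dots\vee D_n$. By \rn{may-sub}, the
same permissive is derivable with body $B\wedge C$, so Lemma~\ref{lem:must}(a)
derives~\eqref{eq:cover}. Each $B\wedge D_i\may C$ is an instance of \rn{may-id}.
One application of \rn{may-trans-disj} now yields $B\may C$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
With infinite traces and reusable witnesses, and with either kind of input,
$R\entails r$ if and only if $R\vdash r$, for every rule set $R$ and every rule
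$r$.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:sound}. Suppose that $R\entails r$, where $r$
is $B\anyto H$. Proposition~\ref{prop:local} gives $R_a\Vdash r$. Apply
Lemma~\ref{lem:may} to $R_a$ and each disjunct of $H$. Then \rn{may-union} gives
$R_a\vdash B\may H$. If $r$ is an imperative, Lemma~\ref{lem:must}(a) gives
$R_a\vdash B\must H$. In either case $R_a\vdash r$.

It remains to derive the members of $\aux(R)$ from $R$. For constraints this is
Lemma~\ref{lem:must}(b). If $B\must\ell$ is auxiliary, then so is the constraint
$B\wedge\overline{\ell}\must\bot$, and \rn{$\nt$-right} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Theorem~\ref{thm:complete} gives completeness and membership in $\Sigma^0_1$. For
hardness, take $R_\varphi$ from Section~\ref{sec:finite}. If $\varphi$ is
unsatisfiable, no model of $R_\varphi$ contains $c$, so $R_\varphi\entails r_0$.
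Otherwise $\varphi$ has a countable model. The second half of the proof of
Proposition~\ref{prop:finite} then gives $R_\varphi\nentails r_0$, using a
possibly infinite input and trace. By Proposition~\ref{prop:local}, entailment
fails for finite inputs too. Unsatisfiability is $\Sigma^0_1$-complete.
\end{proof}

\begin{corollary}[Compactness and model existence]\label{cor:model}
Assume infinite traces and reusable witnesses. If $R\entails r$, then a finite
subset of $R$ entails $r$. Moreover, the following are equivalent:
\textup{(i)}~$R\nvdash\top\must\bot$; \textup{(ii)}~$R$ has a world;
\textup{(iii)}~$\out_3(R,\emptyset)\neq\emptyset$.
\end{corollary}

\begin{proof}
The first claim holds because derivations are finite. Lemma~\ref{lem:must}(b)
gives (i)$\Rightarrow$(ii), and Lemma~\ref{lem:closure}(b) gives
(ii)$\Rightarrow$(iii). An outcome is a model of $R_a$ that violates
$\top\must\bot$, so Theorem~\ref{thm:sound} gives (iii)$\Rightarrow$(i).
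\end{proof}

% ---------------------------------------------------------------------------
\section{Consequences for Finite Traces}
\label{sec:transfer}
% ---------------------------------------------------------------------------

With finite traces and reusable witnesses, \calc{} is sound but, by
Theorem~\ref{thm:main}(a), incomplete. Completeness can be recovered by
restricting the way imperatives use variables. Call an imperative $B\must H$
\emph{separated} if no literal or test of $H$ contains both an existential
variable and a variable of $B$. Examples are all imperatives without existential
variables, and all test-free imperatives with predicates of arity at most one.
Following~\cite{BLMS11}, call it \emph{frontier-guarded} if the variables common
to $B$ and $H$, if there are any, occur together in one literal of $B$.

We use the guarded negation fragment of first-order logic. Its formulas are built
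from relational atoms and equalities by $\wedge$, $\vee$, $\exists$, negation of
sentences, and guarded negation $\alpha\wedge\neg\psi$, where the atom $\alpha$
contains all free variables of $\psi$. B\'ar\'any, ten Cate and
Segoufin~\cite{BCS15} proved that every satisfiable sentence of the fragment has
a finite model, and that satisfiability is decidable in doubly exponential time.
Its application to frontier-guarded rules is standard (see~\cite{BDFLP20}). The
additional point here is that closure under any negation-free, test-free
permissive is expressible in the fragment, whether the permissive is guarded or
not.

\begin{theorem}[Completeness for finite traces]\label{thm:transfer}
Let $R$ be a finite rule set and $r$ a rule. Suppose that
\begin{enumerate}[label=(\alph*)]
\item every imperative of $R$ is separated, or
\item every imperative of $R$ is frontier-guarded, and $R$ and $r$ contain neither
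  negation nor tests.
\end{enumerate}
Then, with finite traces, reusable witnesses and either kind of input,
$R\entails r$ if and only if $R\vdash r$. In case~(b), this relation is decidable
in doubly exponential time.
\end{theorem}

\begin{proof}
Suppose that $R\nvdash r$. By Theorem~\ref{thm:complete} and
Proposition~\ref{prop:local}, $R_a\Vdash r$ fails. A \emph{failure of the first
kind} is a model $X$ of $R_a$ that violates $r$. A \emph{failure of the second
kind} is an $R_a$-pair $(Y,X)$ with an instance $V\Rightarrow W$ of $r$ such that
$V\subseteq Y$, $W\subseteq X$ and $W\not\subseteq Y$. We show below that any
failure can be replaced by one of the same kind with $X$ finite.

This suffices. A finite failure $X$ of the first kind belongs to $\out_3(R,X)$
but not to $\out_3(R\cup\{r\},X)$. If there is no failure of the first kind,
then~\eqref{eq:dec} holds, and we take a finite failure of the second kind. The
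finite set $\cl_{R_a}(V\cup W,X)$ is an outcome of $R_a\cup\{r\}$ from $V$. It is
not included in $Y$, so by Lemma~\ref{lem:closure}(c) it is not an outcome of
$R_a$ from $V$.

Let $\cP$ be the set of predicates of $R$ and $r$.

(a) Each disjunct of an imperative of $R$ splits into a part containing only
variables of the body and a part containing only existential variables. For each
existential part that holds in $X$ under some assignment, choose one such
assignment. Let the finite set $K_0$ contain the chosen witnesses and the
constants at which $r$ fails. Restrict $X$, and $Y$ if present, to $(\cP,K_0)$.
The restriction of $X$ is finite. It satisfies $R$ because the chosen witnesses
can always be used, and it satisfies $\aux(R)$ by Lemma~\ref{lem:aux}(c).
Restriction preserves closedness and the failure of $r$.

(b) Take two copies $P^X,P^Y$ of each $P\in\cP$, and use the same superscripts
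for conjunctions. For sets of atoms, being an $R$-pair is expressed by
\begin{align*}
&\neg\exists\bar x\,\bigl(P^Y(\bar x)\wedge\neg P^X(\bar x)\bigr)
 &&(P\in\cP),\\
&\neg\exists\bar x\,\bigl(B^X\wedge\neg\textstyle\bigvee_{C\in H}\exists\bar y\,C^X\bigr)
 &&(B\must H\in R),\\
&\neg\exists\bar x\bar y\,\bigl(B^Y\wedge C^X\wedge\neg a^Y\bigr)
 &&(B\anyto H\in R,\ a\in C\in H).
\end{align*}
In the last two lines $\bar x$ lists the variables of $B$, and $\bar y$ the
existential variables of $C$. The inner negations are guarded, respectively, by
$P^Y(\bar x)$, by the frontier guard if one is needed, and by the atom $a^X$ of
$C^X$. For $r=B\anyto H$, the two kinds of failure are expressed by
\[
\exists\bar x\,\bigl(G(\bar x)\wedge B^X\wedge
 \neg\textstyle\bigvee_{C\in H}\exists\bar y\,C^X\bigr)
\qquad\text{and}\qquad
\textstyle\bigvee_{a\in C\in H}\exists\bar x\bar y\,
 \bigl(B^Y\wedge C^X\wedge\neg a^Y\bigr).
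\]
The first is used only if $r$ is an imperative, and $G$ is a new predicate serving
as a guard. Conjoining either with the pair conditions gives a guarded negation
sentence of polynomial size.

A failure yields a model of the corresponding sentence by discarding negated
atoms. That sentence therefore has a finite model. From it we obtain an $R$-pair
$(Y_0,X_0)$ of finite sets of atoms over $\cP$ at which $r$ fails in the same
way. It remains to restore the auxiliary rules. By Lemma~\ref{lem:closure}(a),
both $X_0^*$ and $Y_0^*$ are worlds. Let $K_0$ be the set of constants of $X_0$,
and put
\[
X_1=X_0^*\res(\cP,K_0),\qquad Y_1=(X_0^*\cap Y_0^*)\res(\cP,K_0).
\]
Both sets satisfy $\aux(R)$, by Lemma~\ref{lem:aux}(b,c). In particular $Y_1$ is
closed under all auxiliary instances. Their unnegated atoms are $X_0$ and $Y_0$,
and $R$ and $r$ are negation-free. So $(Y_1,X_1)$ is an $R_a$-pair giving a finite
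failure of the required kind.

Together with Theorem~\ref{thm:sound}, this argument shows that $R\nvdash r$
exactly when one of the sentences above is satisfiable. The time bound follows.
\end{proof}

If neither $R$ nor $r$ has existential variables, all traces are fresh. For
finite $R$ of this form, \calc{} is therefore sound and complete under all eight
readings.

\begin{remark}[One exception suffices]
In Example~\ref{ex:regress}, only the second imperative is not separated, and
only the third is not frontier-guarded. Yet $R_1\nvdash r_0$. To see this, let
$Z$ consist of $c$ and the atoms of a strict order of type $\omega$. Then
$(Z^*\cap\emptyset^*,Z^*)$ is an $(R_1)_a$-pair and not an $\{r_0\}$-pair, and
Theorem~\ref{thm:sound} applies. Thus neither part of
Theorem~\ref{thm:transfer} can allow even one unrestricted imperative.
\end{remark}

% ---------------------------------------------------------------------------
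\section{Philosophical Significance}
% ---------------------------------------------------------------------------

Presa, D'Asaro and Badino take completeness to show that reasoning about rules
keeps pace with the activity that the rules govern~\cite[\S9]{PDB26}. Once rules
can introduce objects, such agreement depends on two commitments about that
activity.

The first is that an agent can comply with its rules by continuing without end.
If compliance must be achieved at a finite stage, a rule may be redundant merely
because using it would start a task that cannot be finished. This happens in
Example~\ref{ex:regress}, and no sound effective method of inference recognizes
all such cases. Admitting infinite traces does not require an infinite act. From
a finite input every stage is finite, and each obligation is met at some stage.
This is at least consonant with Kant's treatment of the regress of conditions as
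something set as a task (A498/B526).

The second is that an object need not owe its identity to the rule that demands
it. With fresh witnesses, an object already present cannot be used in a new
application of an existential head. Whether an outcome is reachable then depends
on a global allocation of objects to rule applications, and
Section~\ref{sec:fresh} shows how complex that allocation can be. With reusable
witnesses, it depends only on whether each act has a finite chain of grounds
within the outcome.

Given both commitments, Corollary~\ref{cor:model} provides for quantified rules
the passage from consistency to the existence of a model that is discussed in
connection with footnote~24 of ESS in~\cite[\S9]{PDB26}. Our results say what
each reading implies for inference. They do not decide which reading is Kant's.

% ---------------------------------------------------------------------------
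\section{Conclusion}
% ---------------------------------------------------------------------------

Among the eight readings of \klthree{} defined here, entailment is effectively
axiomatizable exactly when traces may be infinite and witnesses may be reused. In
that case \calc{} is sound and complete for all rule sets. With finite traces and
reusable witnesses it remains complete for the separated and guarded fragments of
Theorem~\ref{thm:transfer}. We have not determined the exact degree of entailment
with finite traces, nor whether the guarded fragment is decidable with fresh
witnesses. The proofs have not been mechanized.

\end{document}
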